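# Universality of continuous inverse median problems with positive and negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an inverse $p$-median problem, customer weights are modified as cheaply as possible until $p$ prescribed points are optimal supplier locations. The discrete problem is a linear program. We study the continuous problem with weights of both signs. For every $l_q$-norm with $1<q<\infty$ and every nonempty compact convex semialgebraic set $C\subset\mathbb R^m$, we construct a planar instance with $m$ variable weights in which the prescribed points form a $p$-median exactly when the vector of these weights lies in $C$. The data are real and $p$ depends on $C$. For rational $q$ this characterizes the feasible sets of the problem. In particular, some planar instances have no semidefinite formulation of any size.

If $p$, the dimension and a rational $q$ are fixed, we also give an algorithm that is polynomial in the input length and in $\log(1/\varepsilon)$. On feasible rational instances it makes the prescribed points an exact $p$-median at a cost at most $\varepsilon$ above the optimum. The weights at the prescribed points may exceed their upper bounds by $\varepsilon$.

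*MSC:* 90B85; 90C22; 90C25; 14P10

*Keywords:* Inverse optimization; Continuous location; Obnoxious facilities; Universality; Semialgebraic sets

## 1. Introduction and problem statement

Inverse median problems go back to Burkard, Pleschiutschnig and Zhang [7]. They wrote the discrete problem as a linear program, whose size is polynomial for fixed $p$ whatever the signs of the weights. They also gave greedy algorithms for one supplier on a tree and in the $l_1$- and $l_\infty$-plane. Continuous problems with Euclidean or general $l_q$-distances, and their obnoxious versions, were left open.

The later work on continuous problems with variable weights that we know of concerns a single supplier. Burkard, Galavii and Gassner [6] treated the Euclidean plane, Hatzl [16] treated the Chebyshev space, and Fathali [12] proposed row generation for $l_q$-norms. For the forward Euclidean problem with one supplier, high-precision solutions are computable in polynomial time if the weights are positive [8], and weights of both signs have been handled by global optimization [9]. Vigneron [20] approximates optima of sums of nonnegative algebraic functions in fixed dimension, in time polynomial in $1/\varepsilon$.

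In this paper we determine what replaces linear programming in the continuous case. Our main result, Theorem 3.5, concerns $1<q<\infty$, real data, weights of both signs and unrestricted $p$. It says that *every nonempty compact convex semialgebraic set is the feasible set of a planar instance*, without auxiliary variables or side constraints. Results of this kind are known for planar linkages [17] and, for rational polytopes, for three-way transportation problems [10]. Our construction borrows the idea of computing with a mechanism from the theory of linkages, which began with Kempe. For fixed $p$, dimension and rational $q$, we show that the problem can nevertheless be solved to high precision in polynomial time.

Let $\|\cdot\|$ be the $l_q$-norm and $|\cdot|$ the Euclidean norm of $\mathbb R^d$. For a $p$-tuple $X=(x_1,\dots,x_p)$ of suppliers put $\operatorname{dist}(P,X)=\min_k\|P-x_k\|$. Let $S$ be a prescribed set of $p$ distinct points, and define
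$$\delta_P(X):=\operatorname{dist}(P,X)-\operatorname{dist}(P,S).$$
We call a finite real linear combination of functions $\delta_P$ an *excess function*. For customers $P_1,\dots,P_n$ with real weights $w_i$, the set $S$ is a $p$-median if and only if
$$\sum_{i=1}^n w_i\,\delta_{P_i}(X)\ge 0\qquad\text{for all }X\in(\mathbb R^d)^p. \tag{1}$$

**Continuous inverse $p$-median problem.** *Given weights $w_i^0$, bounds $\underline w_i\le w_i^0\le\bar w_i$ and costs $c_i^+,c_i^-\ge0$, find weights $w$ within the bounds that satisfy* (1) *and minimize*
$$\operatorname{cost}(w)=\sum_i\max\{c_i^+(w_i-w_i^0),\;c_i^-(w_i^0-w_i)\}.$$

A weight is *fixed* if its two bounds coincide. The feasible set is compact and convex. For rational $q$ it is also *semialgebraic*, that is, a finite Boolean combination of sets given by polynomial inequalities. This follows by quantifier elimination [5].

Suppose first that all lower bounds are nonnegative. Every $X$ partitions the customers into sets $I_1,\dots,I_p$ according to their nearest supplier, with ties broken by index. The optimal median value is the minimum, over these partitions, of the sum of the $p$ values
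$$\min_x\sum_{i\in I_k}w_i\|P_i-x\|=\max\Big\{\sum_{i\in I_k}\langle y_i,P_i\rangle:\ \sum_{i\in I_k}y_i=0,\ \|y_i\|_*\le w_i\Big\},$$
where $\|\cdot\|_*$ is the dual norm. So (1) holds if and only if, for each such partition, there are vectors $y_i$ with
$$\|y_i\|_*\le w_i,\qquad \sum_{i\in I_k}y_i=0\quad(1\le k\le p),\qquad \sum_i\langle y_i,P_i\rangle\ge\sum_i w_i\operatorname{dist}(P_i,S).$$
For rational $q$ these constraints are second-order cone representable [4]. For fixed $p,d,q$, the partition is determined by the signs of $O(n)$ polynomials of bounded degree in $pd$ variables, so only polynomially many partitions occur [3]. We obtain

**Proposition 1.1.** *For nonnegative weights and rational $q\ge1$, the continuous inverse $p$-median problem is a second-order cone program. Its size is polynomial in $n$ if $p,d,q$ are fixed.*

From now on the weights may have either sign. Section 2 gives the algorithm for fixed $p$. Section 3 proves the universality theorem and uses only Lemma 2.1 and its notation from Section 2. Section 4 examines how large $p$ and $d$ have to be.

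## 2. The inverse $p$-median problem for fixed $p$

We measure the deviation of $X$ from $S$ by the excess function
$$\Delta(X):=\sum_{s\in S}\operatorname{dist}(s,X).$$
Let $\mu$ be the least distance between two points of $S$, with $\mu=\infty$ if $p=1$. If $\Delta(X)<\mu/2$, then $X$ consists of one point $s+v_s$ near each $s\in S$, and $\Delta(X)=\sum_s\|v_s\|$.

**Lemma 2.1.** *For all $P$ and $X$,*
$$|\delta_P(X)|\le\max\{1,\,2\operatorname{dist}(P,S)/\mu\}\,\Delta(X).$$

**Proof.** The triangle inequality gives $\delta_P\le\Delta$. If $\Delta<\mu/2$, every point of $X$ is within $\Delta$ of $S$, so $-\delta_P\le\Delta$. Otherwise $-\delta_P\le\operatorname{dist}(P,S)\le2\operatorname{dist}(P,S)\Delta/\mu$. □

In the rest of this section $p$, $d$ and a rational $q\ge1$ are fixed, and the data are rational. We count the points of $S$ among the customers, if necessary with fixed weight $0$.

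For $\Delta(X)>0$ put $a_i(X)=\delta_{P_i}(X)/\Delta(X)$. By Lemma 2.1, $|a_i|\le\Gamma$ for a power of two $\Gamma$ of polynomial length. Define
$$\operatorname{gap}(w):=\max\Big\{0,\ \sup_X\,-\langle a(X),w\rangle\Big\}.$$
For one supplier in the $l_1$-plane and nonnegative weights, this is the optimality gap of [7]. Adding $\gamma\ge0$ to the weight of every point of $S$ adds $\gamma\Delta$ to the left side of (1). It therefore makes $S$ a $p$-median exactly when $\gamma\ge\operatorname{gap}(w)$.

To estimate the gap we replace the $a_i$ by rational functions. The next lemma is a form of Renegar's result [18] that roots of polynomials of fixed degree can be approximated in doubly logarithmically many operations. It is proved in the appendix.

**Lemma 2.2.** *Fix $k$ and $R$. For $\eta=2^{-b}$ one can compute, in time polynomial in $b$, a list of rational functions of $f_0,\dots,f_k$ over $\mathbb Q(\mathrm i)$ with the following property. If $\xi$ is a root of a nonzero polynomial $\sum_j f_jt^j$ and $|\xi|\le R$, then some function in the list is defined at $(f_0,\dots,f_k)$ and has a value within $\eta$ of $\xi$.*

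Let the integer $W\ge1$ bound $\sum_i|w_i|$ for all $w$ within the bounds. Let $\mathcal A$ be the finite set of vectors in $\eta\mathbb Z^n$ that lie within $2\eta$ of some $a(X)$ in the maximum norm. Every feasible $w$ satisfies
$$\langle a',w\rangle\ge-2\eta W\qquad\text{for all }a'\in\mathcal A. \tag{2}$$

**Lemma 2.3.** *Given a rational $w$ within the bounds, one can either find a violated inequality* (2) *or certify that $\operatorname{gap}(w)\le5\eta W$. The time is polynomial in $b$ and the length of the input.*

**Proof.** The number $a_i(X)/\Gamma$ is the value at $(P_i,S,\Gamma,X)$ of one fixed semialgebraic function. Take a quantifier-free description of its graph over $\mathbb Q$. At each argument, some polynomial of this description is nonzero as a polynomial in the last variable and vanishes at the function value. Otherwise the description would hold on a whole interval of values.

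Apply Lemma 2.2 with accuracy $\eta/\Gamma$ to these polynomials, substitute the data, take real parts and multiply by $\Gamma$. For each $i$ this gives a list of rational functions of $X$, of polynomial total size. At every $X$ with $\Delta(X)>0$, some member is defined and within $\eta$ of $a_i(X)$. Let $\tilde a_i(X)$ be the value of the first such member. Whether a member qualifies is decided by the signs of polynomials in $X$ of polynomial size, as we see by substituting it into a fixed quantifier-free formula and clearing denominators.

In a fixed number of variables, all realizable sign vectors of a family of polynomials, together with algebraic sample points, can be computed in time polynomial in their number, degree and bit length [3, Chapter 13]. For each sign vector, $\langle\tilde a(X),w\rangle$ is a single rational function of polynomial size. Hence we can decide whether $\langle\tilde a(X),w\rangle<-4\eta W$ for some $X$, and find such an $X$.

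If there is none, then $\operatorname{gap}(w)\le5\eta W$. Otherwise round $\tilde a(X)$ to a vector $a'\in\eta\mathbb Z^n$, with error at most $\eta$ in each coordinate. Then $a'\in\mathcal A$ and $\langle a',w\rangle<-3\eta W$. □

Let $\Pi_t$ be the polytope given by the bounds, by (2) and by $\operatorname{cost}(w)\le t$. Its defining inequalities have polynomial length. The ellipsoid method decides nonemptiness of such a polytope from a separation oracle [15, Theorem 6.4.1]; see [1] for its use in inverse optimization.

We run the method with Lemma 2.3 and interrupt it at the first certified point. Thus we either prove $\Pi_t=\emptyset$, or find $w$ within the bounds with $\operatorname{cost}(w)\le t$ and $\operatorname{gap}(w)\le5\eta W$. We call this *testing* $t$.

**Algorithm 1.** Computes weights for which $S$ is a $p$-median, given $0<\varepsilon<1$.

1. Choose the largest $\eta=2^{-b}$ with $5\eta W(1+\sum_i c_i^+)\le\varepsilon/2$.
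2. Test an upper bound $t_1$ for the cost of all weights within the bounds. **If** $\Pi_{t_1}=\emptyset$, **then** stop: the problem is infeasible.
3. Bisect $[-1,t_1]$ until $\Pi_t=\emptyset$ is known for some $t$ and a certified $w$ of cost at most $t+\varepsilon/2$ has been found.
4. Add $5\eta W$ to the weight of every point of $S$ and return the weights.

The polytope $\Pi_t$ contains all feasible weights of cost at most $t$. So the optimum exceeds the value $t$ of Step 3. Step 4 closes the gap and costs at most $\varepsilon/2$. This proves

**Theorem 2.4.** *Let $p$, $d$ and a rational $q\ge1$ be fixed, and let the data be rational, with weights of any sign. In time polynomial in the input length and $\log(1/\varepsilon)$, Algorithm 1 either proves infeasibility or returns rational weights such that:*

- *$S$ is an exact $p$-median;*
- *the cost is at most the optimum plus $\varepsilon$, where the optimum of an infeasible instance is $\infty$;*
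- *all bounds hold, except that the upper bounds at the points of $S$ may be exceeded by $\varepsilon$.*

**Remark.** Rational output requires some relaxation. In the Euclidean plane let $S=\{0\}$, and give the customer $(1,1)$ the fixed weight $1$. If the only other customers are $(-1,0)$ and $(0,-1)$, both must receive the weight $1/\sqrt2$.

## 3. Inverse $p$-median problems in the plane

Now let $d=2$, let $1<q<\infty$ be real, and let $C\subset\mathbb R^m$ be nonempty, compact, convex and semialgebraic. We first express membership in $C$ through the behaviour of a polynomial near the origin. Then we reproduce this polynomial as an excess function.

The obstacle is that each customer sees only its nearest supplier, whereas the polynomial has many variables. We overcome it with customers of negative weight that are equidistant from two suppliers. Such a customer penalizes any difference between the two distances, and so couples the movements of the suppliers.

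### 3.1. Convex sets as local conditions

For $w\in\mathbb R^m$ put
$$T_w(y)=\sum_{k=1}^m w_k\,(y_{2k}^4-y_{2k-1}^4),\qquad \hat T_w(y)=T_w(y)+y_{2m+2}^4-y_{2m+1}^4 .$$

**Lemma 3.1.** *There are an integer $N\ge1$ and a nonnegative form $H$ in $r\ge2m+2$ variables, with $0<\deg H<8N+4$, such that $K:=8N+6$ and*
$$g_w(y):=H(y)+|y|^{8N}\,\hat T_w(y)$$
*have the following properties.*

(a) *There is a neighbourhood of $0$ on which $g_w(y)\ge-|y|^K$ for all $w\in C$.*

(b) *For each $w\notin C$ there are a unit vector $\theta$ and $c>0$ with $g_w(t\theta)=-c\,t^{K-2}$ for all $t$.*

**Proof.** Let $V$ be the compact semialgebraic set of unit vectors in $\mathbb R^{2m+2}$ at which $\hat T_w\ge0$ for all $w\in C$. If $w\notin C$, separate $w$ from $C$ by an affine function and write each of its coefficients as a difference of fourth powers. This gives a point of $V$ at which $\hat T_w<0$.

By the finiteness theorem [5, Theorem 2.7.2], $V$ is a finite union of sets defined by weak polynomial inequalities. Squared slack variables therefore make $V$ the projection of a compact real algebraic set $V'$. With one more slack variable, we may assume that the equations of $V'$ include that of a sphere centred at $0$.

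Homogenize these equations with a new variable and square them. Bring them to a common degree by powers of $|y|^2$, and let $H$ be their sum. Because of the sphere equation, the zeros of $H$ are exactly the multiples of the points of $V'\times\{1\}$. This proves (b) for every $N$.

On the unit sphere, $\psi(\theta)=\max\{0,\max_{w\in C}-\hat T_w(\theta)\}$ is continuous and semialgebraic, and it vanishes wherever $H$ does. The Łojasiewicz inequality [5, Corollary 2.6.7] gives $H\ge c\,\psi^\kappa$ for some $c>0$ and some integer $\kappa\ge1$. Choose $N$ with $8N+4>\deg H+2\kappa$. For $w\in C$ and $t>0$,
$$g_w(t\theta)\ge c\,t^{\deg H}\psi(\theta)^\kappa-t^{8N+4}\psi(\theta).$$
If $\psi(\theta)\le t^2$, this is at least $-t^K$. Otherwise it is at least $c\,t^{\deg H+2\kappa}-t^{8N+4}\max\psi$, which is positive for small $t$. □

### 3.2. Customers near one supplier

Let $\nu_y$ denote the derivative of the norm at $y\ne0$. It is a linear functional with $\nu_y(y)=\|y\|$ and $\nu_{-y}=-\nu_y$. By strict convexity, $\nu_y$ and $\nu_{y'}$ are linearly independent whenever $y$ and $y'$ are. Off the coordinate axes the norm is analytic, and its Hessian at $y$ is positive semidefinite with kernel $\mathbb Ry$.

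The next lemma shows that a small cluster of customers can produce any Taylor polynomial. A spanning argument of the same kind is used for the fractional Laplacian in [11].

**Lemma 3.2.** *Let $\pi$ be a polynomial in two variables with $\pi(0)=0$, and let $K\ge1$. There are finitely many points $P_i$, off the axes and arbitrarily close to $0$, and reals $\omega_i$ with $\sum_i\omega_i=1$, such that*
$$\sum_i\omega_i\big(\|x-P_i\|-\|P_i\|\big)=\pi(x)+O(|x|^{K+1}).$$

**Proof.** It suffices to show that the constant $1$ and the partial derivatives of the norm of orders $1,\dots,K$ are linearly independent on the part of the open positive quadrant near $0$. Their value vectors at suitable points $-P_i$ then form a basis.

Derivatives of order $k$ are homogeneous of degree $1-k$, so a linear relation splits according to $k$. A relation between $1$ and the first derivatives would put an arc of the dual unit circle on a line, which is impossible.

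For $k\ge2$ write $\|x\|=x_2f(t)$, where $t=x_1/x_2$ and $f(t)=(1+t^q)^{1/q}$. Induction on $k$ gives
$$\partial_1^{\,k-j}\partial_2^{\,j}\|x\|=x_2^{1-k}\,\frac{d^{k-2}}{dt^{k-2}}\big[(-t)^jf''(t)\big].$$
A nontrivial relation would thus make
$$f''(t)=(q-1)\,t^{q-2}(1+t^q)^{1/q-2}$$
a rational function. Its order at $0$ would force $q$ to be an integer, and then $(1+t^q)^{1/q}$ would be rational. This is impossible, since $q\ge2$ and $1+t^q$ has simple roots. □

### 3.3. Mechanisms

Put $e_1=2^{-1/q}(1,1)$, $e_2=e_1/2+t(-1,1)$ and $e_3=e_1-e_2$, where $t>0$ is chosen so that $\|e_2\|=1$. Reflection in the diagonal is an isometry that exchanges $e_2$ and $e_3$, so all three vectors have norm $1$. None lies on an axis, since the coordinates of $e_2$ sum to $2^{-1/q}<1$.

We use the lattice of points $[a,b]:=ae_1+be_2$ with $a,b\in\mathbb Z$. Two points are *neighbours* if they differ by one of the six vectors $\pm e_i$.

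Distinct lattice points have distance at least $1$. Indeed, a nonzero lattice vector has the form $ae+be'$ with $a\ge1$ and $b\ge0$, where $e,e'$ are consecutive among the six vectors. Since $\|e-e'\|=1$, we have $\nu_e(e')\ge0$, and so $\|ae+be'\|\ge a$.

By strict convexity, two neighbours $s,s'$ are therefore the only nearest lattice points to their midpoint. Near the midpoint their bisector is an analytic curve transversal to $s'-s$. We call a point $Q$ of this curve *admissible* if $s,s'$ are still its only nearest lattice points and $Q-s$, $Q-s'$ are off the axes.

A *mechanism* consists of the following data.

- A finite set $M$ of *movable* lattice points, each having two opposite neighbours outside $M$. The set $S$ consists of $M$ and all its neighbours. The points of $S\setminus M$ are *pinned*.
- Finitely many *links*. A link joins two neighbours $s,s'\in S$ at an admissible point $Q$.

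Put $p=|S|$. Near $S$ we use the displacements $v=(v_s)_{s\in S}$ as coordinates. Let $\phi(v)$ be the vector formed by the displacements $v_z$ of the pinned points and by the link functions
$$\phi_Q(v)=\|Q-s-v_s\|-\|Q-s'-v_{s'}\| .$$
The motions of the mechanism are the small solutions of $\phi(v)=0$. We now construct customers that make these motions almost free and everything else expensive. We write $F\asymp G$ if $cG\le F\le c'G$ for positive constants $c,c'$.

**Lemma 3.3.** *For every mechanism and every even $K\ge2$ there is an excess function $F_0$ such that*

(a) *$F_0\asymp|\phi(v)|+|v|^K$ near $v=0$;*

(b) *$\inf\{F_0(X)/\Delta(X):\Delta(X)\ge\sigma\}>0$ for every $\sigma>0$.*

**Proof.** Sums over $z$ run over the pinned points.

*Step 1: the links.* Near $S$, a link satisfies
$$-2\delta_Q=|\phi_Q|-\big(\|Q-s-v_s\|-\|Q-s\|\big)-\big(\|Q-s'-v_{s'}\|-\|Q-s'\|\big).$$
Each bracket is an analytic function of one displacement and vanishes at $0$. By Lemma 3.2, clusters near $s$ and $s'$ cancel the brackets up to order $K$. Summing over the links and adding $\sum_z\delta_z$ gives an excess function with
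$$F_1=\sum_Q|\phi_Q|+\sum_z\|v_z\|+O(|v|^K). \tag{3}$$
By Lemma 2.1 there is a constant $\Gamma$ with $|F_1|\le\Gamma\Delta$ everywhere.

*Step 2: a radius.* Let $s\in M$ have the pinned neighbours $s\pm e$. Take two admissible points $R_1,R_2$ for the pair $s,s+e$ such that $R_1-s$ and $R_2-s$ are independent. Let $R_3,R_4$ be their reflections in $s$. Then $\max_j\nu_{R_j-s}(x)\ge c|x|$ for all $x$ and some $c>0$.

Hence there is $\sigma_1\in(0,1/2)$ such that, for every $s\in M$, the four open balls with centres $R_j$ and radii $\|R_j-s\|$ cover the set $\{x:0<\|x-s\|\le\sigma_1\}$.

*Step 3: small and large deviations.* Take $P_i,\omega_i$ from Lemma 3.2 for $\pi(x)=|x|^K$. For $\rho>0$ put
$$U_\rho=\sum_z\delta_z+\sum_{s\in M}\sum_i\omega_i\,\delta_{s+\rho P_i},\qquad F_2=F_1+(\Gamma+2)U_\rho .$$
We have $|\delta_P-\delta_s|\le2\|P-s\|$ and $\sum_i\omega_i=1$. So $U_\rho=\Delta+O(\rho)$ uniformly in $X$. For small $\rho$ it follows that $F_2\ge\Delta$ wherever $\Delta\ge\sigma_1$.

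On the other hand, for fixed small $\rho$ and $v\to0$,
$$U_\rho=\sum_z\|v_z\|+(1+o(1))\,\rho^{1-K}\sum_{s\in M}|v_s|^K .$$
The error term in (3) does not depend on $\rho$. We can therefore fix $\rho$ so small that, in addition, $F_2\asymp|\phi|+|v|^K$ on $\{\Delta\le\sigma_0\}$ for some $\sigma_0\in(0,\sigma_1)$.

*Step 4: intermediate deviations.* Move each point $R_j$ of Step 2 slightly towards its nearest pinned point $z$, and call the result $R$. By strict convexity, $z$ is the unique nearest point of $S$ to $R$. By compactness, if the moves are small enough, the open balls with centres $R$ and radii $\|R-z\|$ still cover the annuli $\sigma_0/p\le\|x-s\|\le\sigma_1$, $s\in M$.

The excess function
$$\delta_z-\delta_R=\operatorname{dist}(z,X)+\|R-z\|-\operatorname{dist}(R,X)$$
is nonnegative by the triangle inequality. It is positive if a supplier lies in the ball around $R$, and it is at most $2\|v_z\|$ near $S$.

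Let $F_3$ be the sum of all these functions and of $\sum_z\delta_z$. On the compact set $\{\sigma_0\le\Delta\le\sigma_1\}$, either a pinned supplier is displaced or a movable one lies in its annulus. So $F_3>0$ there. For large $\Lambda$, the function $F_0=F_2+\Lambda F_3$ is positive on this set. It satisfies (a) because $0\le F_3=O(|\phi|)$ near $S$. Together with Step 3, this also gives (b). □

### 3.4. A mechanism that evaluates polynomials

**Lemma 3.4.** *Let $D\ge2m$ and $K\ge2$. There are a mechanism, analytic functions $u=(u_1,\dots,u_D)$ of $v$ vanishing at $0$, points $P_1,\dots,P_m$ and a constant $c_0>0$ such that, near $v=0$:*

(a) *$(u,\phi)$ is an analytic coordinate system;*

(b) *for every polynomial $g$ with $g(0)=0$, some excess function equals $g(u)+O(|u|^K+|\phi|)$;*

(c) *for $1\le k\le m$,*
$$\delta_{P_k}=c_0\,(u_{2k}^4-u_{2k-1}^4)+O\big(|u_{2k-1}|^5+|u_{2k}|^5+|\phi|\big).$$

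**Proof.** The mechanism has $D$ rows, $J$ columns and $m$ terminals, where $J$ is chosen below. The rows carry the variables, the columns form linear combinations of them, and the terminals produce the fourth powers. To *anchor* a point means to link it to a pinned neighbour.

Row $i$ consists of the points $[a,4i]$, where $-2J\le a\le1$ for odd $i$ and $-2J\le a\le-1$ for even $i$. Column $j$ consists of the points $[-2j,b]$ with $1\le b\le4D+1$. A point in both a row and a column is a *crossing*. We introduce the following links.

- Consecutive points of a row or of a column are linked.
- Each point $[-2j,1]$ is linked to the pinned point $[-2j,0]$.
- Each row point $s$ that is not a crossing is anchored at $s+e_2$.
- Each column point $s$ that is not a crossing is anchored at $s+e_1$.

Terminal $k$ is attached to the ends of rows $2k-1$ and $2k$. With $h=8k-2$, it has the following five movable points, each linked to the points that drive it.

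| Point | Position | Driven by | Anchored at | Opposite pinned neighbours in directions |
|---|---|---|---|---|
| $A$ | $[2,h-2]$ | $[1,h-2]$ | $[2,h-3]$ | $\pm e_3$ |
| $B$ | $[2,h-1]$ | $A$ | $[3,h-2]$ | $\pm e_1$ |
| $A'$ | $[0,h+2]$ | $[-1,h+2]$ | $[-1,h+3]$ | $\pm e_2$ |
| $B'$ | $[1,h+1]$ | $A'$ | $[1,h+2]$ | $\pm e_1$ |
| $E$ | $[1,h]$ | $B$ and $B'$ | none | $\pm e_1$ |

Crossings have pinned neighbours in the directions $\pm e_3$. The other row points have them in the directions $\pm e_2$, and the other column points in the directions $\pm e_1$. So this is a mechanism.

All links sit at midpoints, except for those leading from a crossing $[-2j,4i]$ to $[-2j,4i+1]$. Such a link is moved along the bisector by a small signed arc length $\tau_{ij}$.

*Proof of* (a). List the pinned points first, then the row and column points by increasing $b$ and, for equal $b$, increasing $a$. List the terminal points last, in the order of the table. Assign each link to its later endpoint.

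The first point of each row receives one link. Every other movable point receives two links, whose derivatives with respect to its displacement are independent. By this triangular structure, $d\phi(0)$ is surjective and its kernel has dimension $D$.

Put $\alpha=\nu_{e_1}$ and $\beta=\nu_{e_2}$. For the last point $s$ of row $i$ define
$$u_i=\|e_1/2-v_s\|-\tfrac12,\qquad\text{so that}\qquad du_i=-\alpha(v_s).$$
On $\ker d\phi(0)$, the values $\alpha(v_s)$ along a row agree up to alternating signs. Thus $\alpha(v_s)=du_i$ at every crossing of row $i$. The equations $du=0$ therefore supply the missing equation at the first point of each row and force $v=0$. The inverse function theorem gives (a).

*Proof of* (b). We continue on $\ker d\phi(0)$ and follow column $j$ upwards. The value $\beta(v_s)$ starts at $0$ and changes sign across each midpoint link. At a displaced link $Q(\tau)$ between a crossing $s$ and $s'=s+e_2$ we have
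$$\nu_{Q(\tau)-s}(v_s)=\nu_{Q(\tau)-s'}(v_{s'}),\qquad \alpha(v_s)=du_i,\qquad\alpha(v_{s'})=0 .$$
Write $\nu_{Q(\tau)-s}=\kappa(\tau)\alpha+(1+O(\tau))\beta$, where $\kappa(0)=0$. The derivative of this functional at $\tau=0$ is nonzero and vanishes on $e_2$, because the Hessian has kernel $\mathbb Re_2$ and the bisector is transversal to $e_2$. Since $\beta(e_2)=1$, this forces $\kappa'(0)\neq0$. The link equation becomes
$$\beta(v_{s'})=-(1+O(\tau))\,\beta(v_s)-\big(\kappa'(0)\tau+O(\tau^2)\big)\,du_i .$$

At the top point $t_j$ of the column we get $\beta(v_{t_j})=\lambda_j(du)$ for a linear form $\lambda_j$. Its coefficients are analytic in $(\tau_{1j},\dots,\tau_{Dj})$, and the $i$th one equals $\pm\kappa'(0)\tau_{ij}$ up to terms of second order. Hence $\lambda_j$ can be any sufficiently small linear form. Powers of linear forms span the forms of each degree. So we can choose $J$ and the $\tau_{ij}$ such that $\lambda_1^k,\dots,\lambda_J^k$ span the forms of degree $k$ for every $1\le k<K$.

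On $\{\phi=0\}$ we have $\beta(v_{t_j})^k=\lambda_j(u)^k+O(|u|^{k+1})$. Matching the degrees $1,\dots,K-1$ in turn, we find univariate polynomials $\pi_j$ without constant terms such that
$$\sum_j\pi_j\big(\beta(v_{t_j})\big)=g(u)+O(|u|^K)\qquad\text{on }\{\phi=0\}.$$
Off this set the additional error is $O(|\phi|)$, by (a). Lemma 3.2 realizes each summand by a cluster near $t_j$, up to $O(|v|^{K+1})$. This proves (b).

*Proof of* (c). Let $\phi=0$. At a midpoint link, call the common distance to the two suppliers, minus $1/2$, the *signal* of the link. The links entering $A$ and $A'$ have the signals $u_{2k-1}$ and $u_{2k}$.

Each point $s\in\{A,B,A',B'\}$ drives a point $s+e$ and is anchored at the opposite point $s-e$. The anchor gives $\|e/2+v_s\|=1/2$. Together with the incoming signal $t$, this determines $v_s=v_s(t)$ analytically, with $v_s'(0)\ne0$ and $\nu_e(v_s'(0))=0$. The outgoing signal is
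$$\|e/2-v_s\|-\tfrac12=\|e/2-v_s\|+\|e/2+v_s\|-1=c\,t^2+O(|t|^3).$$
Here $c>0$, because $v_s'(0)$ is not parallel to $e$.

So the signals entering $E$ from $B$ and $B'$ are
$$t_-=c'u_{2k-1}^4+O(|u_{2k-1}|^5),\qquad t_+=c'u_{2k}^4+O(|u_{2k}|^5).$$
The constant $c'>0$ is the same in both, since the terminal is symmetric about the line $E+\mathbb Re_1$. It follows that $|v_E|=O(|t_-|+|t_+|)$ and
$$t_+-t_-=-(\nu_{e_2}-\nu_{e_3})(v_E)+O(|v_E|^2).$$

Put $P_k=E+(e_2-e_3)/8$. Its unique nearest point in $S$ is $E$, so $\delta_{P_k}=-\nu_{e_2-e_3}(v_E)+O(|v_E|^2)$. The functionals $\nu_{e_2-e_3}$ and $\nu_{e_2}-\nu_{e_3}$ both vanish on $e_1$, by symmetry, and both are positive on $e_2-e_3$. They are therefore positive multiples of each other. This proves (c) on $\{\phi=0\}$, with $c_0$ independent of $k$. By (a), it holds in general. □

### 3.5. The universality theorem

**Theorem 3.5.** *Let $1<q<\infty$, and let $C\subset\mathbb R^m$ be nonempty, compact, convex and semialgebraic. In the $l_q$-plane there are a finite set $S$, with $p=|S|$, customers $P_1,\dots,P_n$ and fixed real weights $w_{m+1},\dots,w_n$ such that, for all real $w_1,\dots,w_m$,*
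$$S\text{ is a }p\text{-median}\iff(w_1,\dots,w_m)\in C .$$

**Proof.** Take $r,N,K$ and $g_w$ from Lemma 3.1. Take the mechanism of Lemma 3.4 with $D=2m+r$, and its function $F_0$ from Lemma 3.3. By Lemma 3.4(a), $F_0\asymp|\phi|+|u|^K$ near $S$.

Split $u=(z,y)$ with $z\in\mathbb R^{2m}$ and $y\in\mathbb R^r$, and put
$$\bar z=|y|^{2N}(y_1,\dots,y_{2m}),\qquad\zeta=|z-\bar z| .$$
Let $G$ be the excess function of Lemma 3.4(b) for the polynomial $g_0(y)+\zeta^2$, where $g_0$ is $g_w$ at $w=0$. For $w\in\mathbb R^m$ set
$$G_w=c_0G+\sum_{k=1}^m w_k\,\delta_{P_k}.$$
We have $g_0(y)+T_w(\bar z)=g_w(y)$ and $|\bar z|\le|y|^{2N+1}$. Uniformly for bounded $w$,
$$T_w(z)-T_w(\bar z)=O(|y|^{6N+3}\zeta+\zeta^4),\qquad |z|^5=O(|y|^{10N+5}+\zeta^5).$$
Since $10N+5\ge K$, Lemma 3.4 yields
$$G_w=c_0\big(g_w(y)+\zeta^2\big)+O\big(|y|^{6N+3}\zeta+\zeta^4+|u|^K+|\phi|\big). \tag{4}$$
We show that $\Lambda F_0+G_w$ defines the required instance when $\Lambda$ is large. Its only variable weights are $w_1,\dots,w_m$.

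Let $w\in C$. Near $S$, the first two error terms in (4) together are at most $c_0\zeta^2+O(|y|^{12N+6})$ in absolute value. Lemma 3.1(a) therefore gives $G_w\ge-c(|u|^K+|\phi|)$ on some set $\{\Delta\le\sigma\}$, where $c,\sigma>0$ do not depend on $w\in C$. On $\{\Delta\ge\sigma\}$, Lemma 2.1 gives $G_w\ge-c'\Delta$, again uniformly. By the two parts of Lemma 3.3, one value of $\Lambda$ makes $\Lambda F_0+G_w\ge0$ everywhere for all $w\in C$. So $S$ is a $p$-median.

Now let $w\notin C$, and take $\theta$ from Lemma 3.1(b). By Lemma 3.4(a), we can move the suppliers so that $\phi=0$, $y=t\theta$ and $z=\bar z$. Then (4) gives, for some $c>0$,
$$\Lambda F_0+G_w=-c\,t^{K-2}+O(t^K).$$
This is negative for small $t>0$, so $S$ is not a $p$-median. □

As bounds for the variable weights we may take any box containing $C$. If $w^0$ is a suitable corner of this box, the cost can be any prescribed linear function, up to a constant. Thus every linear optimization problem over $C$ is a planar inverse median problem.

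A *semidefinite formulation* of a set describes it as a projection of the solution set of a linear matrix inequality. Scheiderer [19] proved that some compact convex semialgebraic sets have no such formulation. We conclude

**Corollary 3.6.** *Let $1<q<\infty$, and allow real data, weights of both signs and arbitrary $p$.*

(a) *For rational $q$, the nonempty feasible sets of planar instances are, up to deleting fixed coordinates, exactly the nonempty compact convex semialgebraic sets.*

(b) *For every $q$, the feasible set of some planar instance has no semidefinite formulation, and hence no linear or second-order cone formulation, of any size.*

**Remark.** For rational $q$, Proposition 1.1 shows that Theorem 3.5 needs negative weights. The theorem also fails for $q=1$ and $q=\infty$. In these cases all $\delta_{P_i}$ are piecewise linear on a common finite polyhedral subdivision, so the feasible set is a polytope.

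## 4. The number of suppliers and the dimension

We first show that, for rational $q$, no bound on $pd$ suffices for universality, even with auxiliary variables. Let $\Sigma_r$ be the set of positive semidefinite $r\times r$ matrices of trace $1$. Fawzi [13] and Averkov [2] proved lower bounds for representing semidefinite cones by second-order cones and by smaller semidefinite cones. The following bound is of the same type. As in [14], the proof uses the generic smoothness of semialgebraic maps.

**Proposition 4.1.** *Let $q$ be rational. Suppose that $\Sigma_r$ is an affine image of a set $Y$ defined by finitely many linear constraints and finitely many conditions* (1)*. Suppose that each of these conditions has $p$ suppliers in $\mathbb R^d$ and weights that are affine in the variables. Then $pd\ge r-1$.*

**Proof.** The set $Y$ is defined by a semialgebraic family of affine inequalities, and this family has dimension at most $pd$. Restrict the affine functions to the affine hull of $Y$ and discard those that vanish there. Scale the others to have value $1$ at a fixed relative interior point of $Y$.

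Let $\mathcal L$ be the closure of this family, together with the constant $1$. It is compact, semialgebraic and of dimension at most $pd$. The convex cone it generates is closed. By separation, this cone contains every affine function that is nonnegative on $Y$.

Let $\pi:Y\to\Sigma_r$ be the affine surjection. By Carathéodory's theorem and semialgebraic choice, there are finitely many semialgebraic maps $\lambda_j\ge0$ and $\ell_j$ on the unit sphere of $\mathbb R^r$, with $\ell_j(x)\in\mathcal L$, such that
$$x^{\mathsf T}\pi(y)\,x=\sum_j\lambda_j(x)\,\ell_j(x)(y)\qquad\text{for all }y\in Y .$$
On some nonempty open subset $U$ of the sphere, all these maps are smooth, each $\ell_j$ has constant rank, and each $\lambda_j$ is positive or identically zero. Omit the zero terms and fix $x_0\in U$.

Suppose that $pd<r-1$. Then each $\ell_j$ is constant along a curve through $x_0$ with a tangent $\xi_j\ne0$. Choose a unit vector $a\perp x_0$ with $\langle a,\xi_j\rangle\ne0$ for all $j$, and choose $y\in Y$ with $\pi(y)=aa^{\mathsf T}$.

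The functions $h_j(x)=\lambda_j(x)\ell_j(x)(y)$ are nonnegative and sum to $\langle a,x\rangle^2$. So $h_j$ vanishes on $U\cap a^\perp$. In particular $\ell_j(x_0)(y)=0$, so $h_j$ also vanishes on the $j$th curve. The Hessian of $h_j$ at $x_0$ is thus positive semidefinite, and its null vectors span the tangent space. Hence it is zero. But the Hessian of $\langle a,x\rangle^2$ at $x_0$ is not zero, a contradiction. □

Combine this with Theorem 3.5 for $C=\Sigma_{2p+2}$. For every $p$ and every rational $q>1$, some planar inverse median problem cannot be modelled in this way by any number of planar inverse $p$-median problems.

### 4.1. The inverse 1-median problem in high dimension

A large dimension can replace a large number of suppliers if linear equations between the weights are allowed.

**Proposition 4.2.** *Every nonempty compact convex semialgebraic set $C$ is affinely isomorphic to an affine section of the feasible set of a Euclidean inverse $1$-median problem with real weights in some $\mathbb R^d$.*

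**Proof.** Take $r,K,g_w$ from Lemma 3.1, an odd $d\ge\max\{r,K\}$, and $S=\{0\}$. In odd dimension, $|x|$ is a fundamental solution of a nonzero multiple $L$ of the $\frac{d+1}2$th power of the Laplacian.

Let $\pi$ be a polynomial of degree at most $K$ with $\pi(0)=0$. Choose a smooth $\psi$ that equals $\pi$ near $0$ and equals $|x|$ for $|x|\ge1$. Then $L\psi$ is smooth, with compact support avoiding $0$. Since $\psi-|x|$ has compact support, $\psi=|\cdot|*L\psi$. As $\psi(0)=0$, this reads
$$\psi(x)=\int\delta_P(x)\,L\psi(P)\,dP .$$
Divide the support into small cells and concentrate the mass of each cell at one of its points. The resulting excess functions converge to $\psi$ uniformly on $\mathbb R^d$, and with all derivatives near $0$. So the Taylor polynomials of order $K$ of excess functions without a customer at $0$ form a dense subspace of the space of all such $\pi$. This space has finite dimension, so every $\pi$ occurs.

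For $\pi=|x|^K$ choose $\psi>0$ off the origin. Correct the approximations by a fixed finite set of excess functions, with coefficients tending to $0$, so that their Taylor polynomial is exactly $\pi$. They then differ from $\psi$ by $o(1)\min\{|x|^{K+1},|x|\}$. Hence one of them satisfies $F_0\asymp\min\{|x|^K,|x|\}$ on $\mathbb R^d$.

Finally choose excess functions $G_w$ on a fixed set of customers, affine in $w$, with Taylor polynomials $g_w(x_1,\dots,x_r)$. Distinct $w$ give distinct weights. By Lemmas 2.1 and 3.1, for large $\Lambda$ the function $\Lambda F_0+G_w$ is nonnegative exactly when $w\in C$. It remains to choose bounds that contain the weights of all $w\in C$. □

### 4.2. Outlook

Theorem 3.5 describes feasible sets. Its proof uses compactness and gives no bound on the encoding length of the instance, so it is not a polynomial reduction.

We do not know the least $p$ for which a planar instance lacks a semidefinite formulation. For nonnegative weights, it is open which second-order cone representable sets occur. It is also open whether exact feasibility, with no relaxation of the bounds, can be decided in polynomial time for fixed $p$.

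## Appendix

We prove Lemma 2.2 by induction on $k$. For $k=0$ the empty list suffices. Let $k\ge1$, let $f(\xi)=0$, and let $\rho$ be the smaller of $1$ and the distance from $\xi$ to the complex zeros of $f'$.

Start with the list for $f'$, taken with radius $R+1$ and accuracy at most $\eta/(32k)$. If $\rho<1$, it contains an approximation $z'$ of a zero $\xi'$ of $f'$ with $|\xi-\xi'|=\rho$. If $\rho\le\eta/2$, then $z'$ is already within $\eta$ of $\xi$.

Otherwise we provide a starting point $z_0$ with $|z_0-\xi|\le\rho/(8k)$. Let $\mathcal G\subset\mathbb Q(\mathrm i)$ be a fixed finite set that approximates every point of modulus at most $R+1$ within $1/(32k)$.

- If $\rho=1$, take $z_0\in\mathcal G$.
- If $\eta/2<\rho<1$, choose $0\le j\le b$ with $2^{-j-1}<\rho\le2^{-j}$. Take $z_0=z'+2^{-j}\gamma$, where $\gamma\in\mathcal G$ approximates $2^j(\xi-\xi')$.

All possible choices form a list of rational functions of polynomial size.

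Now let $|z-\xi|\le\rho/(8k)$. Every zero $\xi_j'$ of $f'$ is at distance at least $\rho/2$ from $z$. For $y$ on the segment from $\xi$ to $z$ we therefore have
$$\left|\frac{f'(y)}{f'(z)}-1\right|=\left|\prod_j\Big(1+\frac{y-z}{z-\xi'_j}\Big)-1\right|\le e^{2k|z-\xi|/\rho}-1\le\frac{4k|z-\xi|}{\rho}.$$
Integration along the segment shows that the Newton step $z^+=z-f(z)/f'(z)$ satisfies $|z^+-\xi|\le4k|z-\xi|^2/\rho$. The quantity $4k|z-\xi|/\rho$ is initially at most $1/2$, and each step replaces it by at most its square. After $\lceil\log_2(b+1)\rceil$ steps the error is at most $\eta$.

We apply these steps symbolically to every starting function and add the results to the list. The number of variables is fixed, and each step multiplies degrees and bit lengths by at most a constant. The list is therefore computed in time polynomial in $b$. □
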